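## A Counting Proof of the Mistake Bound for Agnostic Learning of Geometric Patterns in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

### Abstract

*Scott showed that Winnow, run on attributes built from an unlabeled sample, agnostically learns patterns of boxes, ellipsoids or cross-polytopes in $\mathbb{R}^d$. We give a short, self-contained proof of the expected mistake bound, for the same algorithm and with the same constants. One leave-$r$-out count takes the place of VC theory and uniform convergence, and the only geometry needed is the number of pieces into which hyperplanes cut a space.*

### 1. Introduction

A robot that steers by landmarks must decide from a sensor reading whether it has returned to a place it knows. If the reading is reduced to a finite set of feature points, it can ask two questions. Is every expected feature present, and is every observed feature expected? Classifiers of this form are called *geometric patterns*. Since a label belongs to a whole set of points, learning them is a multiple-instance problem.

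Goldberg, Goldman and Scott [6] gave a PAC algorithm for patterns on the line. Goldman, Kwek and Scott [8] handled bounded, discretized spaces of any constant dimension by reducing the problem to Littlestone's Winnow [11]. Scott [13] extended the reduction to $\mathbb{R}^d$ by building Winnow's attributes from an unlabeled sample. The main result of that paper (its Theorem 3) bounds the expected number of mistakes in $t$ trials by

$$2.75\,Kt\,(\mathrm{opt}+\epsilon)+4.92\,K(\ln N-1)+4.92 .$$

Here $N$ is the number of attributes, $K$ is the number of relevant ones, and $\mathrm{opt}$ is the infimum of the error over all patterns.

The proof in [13] draws on several substantial theorems. It bounds the VC-dimension of patterns by a result of Goldberg and Jerrum [7], which rests on Warren's bound for sign patterns of real polynomials. It then applies the sample bound of Blumer et al. [3], or uniform convergence when the labels are arbitrary. Later work allows some shortcuts. Sabato and Tishby [12, Lemma 5] bound the number of labelings of multiple-instance examples by the number of labelings of their points. Alon, Bassily and Moran [1] show that one hypothesis per labeling of an unlabeled sample approximates a whole VC class, and Hopkins et al. [10] observe that it suffices to approximate one fixed, nearly optimal hypothesis. The shortest proof we can assemble from these ideas still needs the double-sampling theorem [3, 9], with its binomial tail estimate and its union bound over random permutations.

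Our proof needs none of those theorems. Fix a nearly optimal pattern, and let $Z$ be the probability that its approximation from $m$ examples disagrees with it. Then $E[Z^r]$ is the probability of disagreement on all of $r$ further examples. Among $m+r$ examples, each way of leaving out $r$ for which this happens yields a different labeling. Hence

$$\binom{m+r}{r}E[Z^r]\le\text{the maximum number of labelings of } m+r \text{ examples},$$

and Markov's inequality finishes the statistical part of the proof.

This count is the step we contribute. It can be viewed as the extreme case of the classical permutation argument in which the entire second sample is misclassified. Moments of the error were used earlier by Campi and Garatti [4] for sampled convex programs and by Zhivotovskiy [14] for stable compression schemes; here no convexity or stability is required of the rule that picks the approximation. We also use the observations of [10] and [12] just described, the reduction to a disjunction from [8, 13], the potential function of Auer and Warmuth [2], and the classical hyperplane recurrence (see Cover [5]). Everything we use is proved below.

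### 2. The Learning Model and Winnow

In each trial the learner sees an example, predicts its label, and is then told the label. Labeled examples $(P,y)$, with $y\in\{0,1\}$, are drawn independently from an arbitrary distribution $\mathcal D$. The error of a classifier $f$ is $\mathrm{err}(f)=\Pr[f(P)\ne y]$.

Winnow keeps a weight $w_i$, initially $1/N$, for each of $N$ boolean attributes. On an attribute vector $x$ it predicts 1 exactly when $w\cdot x\ge\theta$. After a mistake, the weights with $x_i=1$ are multiplied by $\alpha$ if the label was 1 and divided by $\alpha$ if it was 0. As in [13], we take $\alpha=1.75$ and $\theta=\alpha\ln\alpha/(\alpha^2-1)$.

**Theorem 1** [2] *If a disjunction of $K\ge1$ attributes misclassifies $M^*$ trials of a sequence, then the number $M$ of mistakes that Winnow makes on the sequence satisfies*

$$M\le 2.75\,KM^*+4.92\,K(\ln N-1)+4.92 .$$

**Proof:** Put $\lambda=\ln\alpha$ and $\gamma=\lambda/(\alpha+1)$, so that $(\alpha-1)\theta=\lambda-\gamma$ and $(1-1/\alpha)\theta=\gamma$. Let $T$ index the attributes of the disjunction, and let

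$$\Phi=\sum_{i=1}^N w_i-\sum_{i\in T}(1+\ln w_i).$$

Then $\Phi\ge0$ because $w_i\ge1+\ln w_i$, and its initial value is $\Phi_0=1+K(\ln N-1)$.

Consider a mistake on which $z\le K$ attributes of $T$ equal 1. The change in $\Phi$ is

$$\begin{aligned}
(\alpha-1)\,w\cdot x-\lambda z&\le-\gamma+\lambda(1-z)&&\text{if the label is 1},\\
-(1-1/\alpha)\,w\cdot x+\lambda z&\le-\gamma+\lambda z&&\text{if the label is 0}.
\end{aligned}$$

This is at most $-\gamma$ when the disjunction is right and at most $-\gamma+\lambda K$ otherwise. Summing gives $0\le\Phi_0-\gamma M+\lambda KM^*$. Finally, $\lambda/\gamma=2.75$ and $1/\gamma<4.92$. $\square$

### 3. The Class of Patterns

An example, or *bag*, is a set of at most $n$ points of $\mathbb{R}^d$, where $d$ is a constant. Fix $\ell\in\{1,2,\infty\}$. A *component* is a set

$$\Big\{\mathbf p\in\mathbb{R}^d:\ \Big\|\Big(\frac{p_1-b_1}{a_1},\dots,\frac{p_d-b_d}{a_d}\Big)\Big\|_\ell\le1\Big\}$$

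with its own center $\mathbf b$ and scales $a_j>0$. The three norms give axis-parallel cross-polytopes, ellipsoids and boxes, respectively.

A nonempty set $C$ of at most $k$ components defines a *pattern* $f_C$. We set $f_C(P)=1$ exactly when $P$ meets every member of $C$ and is contained in their union. Let $\mathcal F_{n,k,\ell}$ be the class of patterns, and put

$$\mathrm{opt}=\inf_{f\in\mathcal F_{n,k,\ell}}\mathrm{err}(f).$$

The *trace* of a component $c$ on a finite set $S$ is $c\cap S$. For bags $P\subseteq S$, the value $f_C(P)$ is determined by the traces of the members of $C$ on $S$.

### 4. Scott's Algorithm and Its Analysis

The algorithm of [13] has three steps.

1. Draw $m$ unlabeled bags, and let $S$ be the set of their points. Form a set $C_S$ by choosing one component for each possible trace on $S$. Any fixed measurable rule may make the choices.
2. Take as *regions* the members of $C_S$ and their *cells*, the classes of points of $\mathbb{R}^d$ that lie in exactly the same members of $C_S$.¹ Each region $\rho$ receives an attribute $A_\rho$, equal to 1 when the bag meets $\rho$, and the attribute $A'_\rho=1-A_\rho$. (The cell outside all components receives only $A_\rho$.) Let $N\ge3$ be the number of attributes.
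3. On fresh examples, run Winnow with these attributes and the labels $1-y$, and predict the complement of its output.

¹ In [13] these regions are written as intersections of components. The argument there requires each of them to lie inside or outside every component, which is the meaning we adopt.

#### 4.1. Patterns as Disjunctions

Let $C^*\subseteq C_S$ define a pattern. The complement of $\bigcup C^*$ is a disjoint union of regions $\rho_1,\dots,\rho_{k_{comp}}$. A bag is negative exactly when it misses a member of $C^*$ or meets that complement. Thus

$$1-f_{C^*}=\bigvee_{c\in C^*}A'_c\ \vee\ \bigvee_{j=1}^{k_{comp}}A_{\rho_j},\tag{1}$$

which is a disjunction of $K=|C^*|+k_{comp}$ attributes.

Equation (1) is the only property of the regions that we use. The analysis therefore also covers the smaller construction for boxes in [8, 13]. There the faces of the boxes lie on a grid with $O(mn)$ values per axis, and the regions are the products of intervals with endpoints on the grid or at infinity, each finite endpoint being included or not. This gives $N=O((mn)^{2d})$. The faces of $k$ boxes cut each axis into at most $2k+1$ intervals, so we may take $K\le k+(2k+1)^d$.

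#### 4.2. Accuracy of the Attributes

It remains to find an accurate pattern within $C_S$. We need one geometric fact, which is proved in the appendix.

**Theorem 2** *For each $\ell\in\{1,2,\infty\}$, components have at most $(s+1)^{3d}$ different traces on a set of at most $s$ points.*

Fix a pattern $f$ before the sample is drawn. Replace each of its components by the member of $C_S$ with the same trace on $S$, and call the resulting pattern $\hat f$. Then $\hat f$ agrees with $f$ on all $m$ sample bags. Let

$$Z=\Pr_P[\hat f(P)\ne f(P)],$$

which is a function of the sample.

**Lemma 1** *For every integer $r\ge1$,*

$$\binom{m+r}{r}E[Z^r]\le\big((m+r)n+1\big)^{3dk}.$$

**Proof:** Draw $m+r$ bags independently. Call a set $J$ of $r$ indices *bad* if the pattern $\hat f$ built from the $m$ bags outside $J$, taken in order, disagrees with $f$ on every bag in $J$. Conditioning on the bags outside $J$ shows that $J$ is bad with probability $E[Z^r]$. So the left side is the expected number of bad sets.

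If $J$ is bad, its pattern $\hat f$ differs from $f$ at exactly the positions in $J$. Distinct bad sets therefore give distinct labelings of the $m+r$ bags by patterns. Such a labeling is determined by a list of $k$ traces, repetitions allowed, on a set of at most $(m+r)n$ points. By Theorem 2, the number of bad sets never exceeds the right side. $\square$

Given $0<\epsilon,\delta<1$, let the sample size be any integer

$$m\ge\frac4\epsilon\Big(3dk\log_2\frac{24dkn}{\epsilon}+\log_2\frac2\delta\Big).\tag{2}$$

In [13], $m$ is specified by reference to general theorems. These give order $\epsilon^{-1}(k\log(kn)\log(1/\epsilon)+\log(1/\delta))$ when the labels come from a pattern, and at least $\epsilon^{-2}$ otherwise. For constant $d$, the order of (2) is no larger in either case.

**Theorem 3** (Scott [13]) *With probability at least $1-\delta$ over the unlabeled sample, some pattern $f_{C^*}$ with $C^*\subseteq C_S$ has error at most $\mathrm{opt}+\epsilon$. Given such a sample, let $K$ be the number of attributes in (1) for any such $C^*$. Then for every $t$, the expected number of mistakes of the algorithm in $t$ trials is at most*

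$$2.75\,Kt\,(\mathrm{opt}+\epsilon)+4.92\,K(\ln N-1)+4.92.\tag{3}$$

*If $K$ and $N$ are replaced by upper bounds valid for all samples and all patterns within $C_S$, then (3) also bounds the expectation over both the sample and the trials, with no failure probability.*

**Proof:** Let $r=\lfloor\epsilon m/2\rfloor$. Using $\log_2x\le x$ at $x=\epsilon m/(12dk)$, and then (2), we get

$$3dk\log_2(2mn)+\log_2\frac2\delta\ \le\ \frac{\epsilon m}4+3dk\log_2\frac{24dkn}\epsilon+\log_2\frac2\delta\ \le\ \frac{\epsilon m}2<r+1 .$$

Hence $(2mn)^{3dk}\le\delta2^r$ and $1\le r<m$.

Put $\eta=2r/(m+r)$. Since $\eta<\epsilon$, we can fix a pattern $f$ with $\mathrm{err}(f)\le\mathrm{opt}+\epsilon-\eta$. We have $(m+r)n+1\le2mn$ and $\binom{m+r}r\ge((m+r)/r)^r=(2/\eta)^r$, so Lemma 1 gives

$$E[Z^r]\le(2mn)^{3dk}(\eta/2)^r\le\delta\eta^r .$$

By Markov's inequality, $Z\le\eta$ with probability at least $1-\delta$. In that event $\mathrm{err}(\hat f)\le\mathrm{err}(f)+Z\le\mathrm{opt}+\epsilon$, which proves the first claim.

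Now fix the sample and any $C^*$ as in the statement. The trials are independent of the sample, so the disjunction (1) misclassifies at most $t(\mathrm{opt}+\epsilon)$ of Winnow's examples in expectation. Taking expectations in Theorem 1 gives (3).

For the last claim, Jensen's inequality gives $E[Z]\le E[Z^r]^{1/r}\le\eta$, and so $E[\mathrm{err}(\hat f)]\le\mathrm{opt}+\epsilon$. Apply Theorem 1 to the disjunction $1-\hat f$. Its bound increases with $K$ and $N$ for $N\ge3$, so we may substitute their upper bounds and take expectations. $\square$

### 5. Concluding Remarks

The argument yields a little more than (3). The regions $\rho_j$ in (1) are disjoint, so a bag meets at most $n$ of them. In the proof of Theorem 1 we then have $z\le k+n$, and the first term of (3) improves to

$$2.75\,\min\{K,k+n\}\,t\,(\mathrm{opt}+\epsilon).$$

This matters for ellipsoids and cross-polytopes, where $K$ can grow with the sample. The limiting mistake rate is at most $2.75(k+n)(\mathrm{opt}+\epsilon)$ however many cells there are.

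The shapes enter the proof only through Theorem 2. Any family of bounded measurable shapes with at most $(s+1)^v$ traces on $s$ points can be used, with $v\ge1$ in place of $3d$ in (2).

We have not reproved the auxiliary VC-dimension estimate of [13], whose only role there is to select $m$. Nor have we changed how the attributes are built. The numbers $K$ and $N$ are the same quantities as in [13], so estimates for them and for the running time are unaffected.

### Appendix

Theorem 2 follows from the standard count for hyperplanes.

**Lemma 2** *Let $h_1,\dots,h_s$ be affine functions on a real affine space of dimension $D$. The list of truth values of $h_1(u)\le0,\dots,h_s(u)\le0$ takes at most $(s+1)^D$ values as $u$ varies.*

**Proof:** We use induction on $s$. The cases $s=0$ and $D=0$ are clear. The first $s-1$ inequalities divide the space into at most $s^D$ convex classes. If the last inequality splits a class, then $h_s$ is nonconstant and the class meets the hyperplane $h_s=0$. By induction within that hyperplane, at most $s^{D-1}$ classes meet it. The total is at most $s^D+s^{D-1}\le(s+1)^D$. $\square$

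**Proof of Theorem 2:** A box is defined by $2d$ threshold conditions on single coordinates. Each selects one of at most $s+1$ subsets of the points, so there are at most $(s+1)^{2d}$ traces.

For an ellipsoid, expanding the squares turns membership of $\mathbf p$ into an inequality $v_0+\sum_j(u_jp_j^2+v_jp_j)\le0$. For each point this is affine in the $2d+1$ coefficients. Lemma 2 gives at most $(s+1)^{2d+1}\le(s+1)^{3d}$ traces.

For a cross-polytope, let $\sigma_j(\mathbf p)$ be $1$ if $p_j\ge b_j$ and $-1$ otherwise. As $\mathbf b$ varies, there are at most $(s+1)^d$ tables of these signs on the given points. Once the table is fixed, membership of $\mathbf p$ reads

$$\sum_{j=1}^d\sigma_j(\mathbf p)(u_jp_j-v_j)\le1,\qquad u_j=1/a_j,\quad v_j=b_j/a_j .$$

This is affine in $2d$ parameters. Lemma 2 gives at most $(s+1)^{2d}$ traces per table, and hence at most $(s+1)^{3d}$ in all. $\square$
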